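# Globally Optimal Policy Search with Bounded Importance Weights in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of variance-reduced policy gradient in collaborative multi-agent reinforcement learning (MARL) commonly assume that the importance weight between two joint policies has variance at most $W$, and they guarantee a stationary point. We show that the same assumption makes global optimization tractable in the number $n$ of agents. For tabular classes of product policies, with arbitrary transitions and bounded rewards, we find an $\epsilon$-optimal policy from polynomially many trajectories, and their number is linear in $n$. The running time is $\exp(\tilde O((1+W)^2/\epsilon^2))$ times a fixed polynomial. The method combines policy gradients taken at random policies outside the class. Without the variance assumption, it also gives an approximation scheme for entropy-regularized MARL at any fixed temperature and number of local actions. We further show that statistical queries to policies inside the class cannot give a fixed polynomial in $n$, that the exponent $1/\epsilon^2$ is optimal up to logarithms under the Gap Exponential Time Hypothesis, and that sharing parameters across states makes the problem NP-hard.

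## I. Introduction

In collaborative multi-agent reinforcement learning (MARL), $n$ agents act in one environment, receive private rewards, and communicate over a network to maximize their average return. Each agent draws its own action, so the joint policy is a product of local policies. The return is non-concave in these local policies, and global optimization is expensive in general. If only one joint action is rewarded, finding it takes exponentially many trials in $n$.

Distributed policy gradient methods therefore aim at stationary points. Zhao, Lei, Li and Chen [1] combine variance reduction with gradient tracking and use an importance weight to correct the distribution shift. They assume that this weight has variance at most $W$ for every pair of joint policies, and they name global convergence as a direction for further work.

In [1], $W$ only controls the error of a gradient estimator. For a product policy, however, the importance weight is itself a product over the agents, so $W$ also limits their combined influence. This suggests a question: *does the assumption on the importance weight already remove the exponential cost of global optimization?* Enumeration does not answer it. If each agent can bias a fair coin by order $1/\sqrt n$, then $W$ is constant, but the class has $2^n$ extreme policies and can have stationary points that are suboptimal by a constant. We show that the answer is yes for tabular classes, and no when parameters are shared across states.

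### A. Related Work

*1) Multi-agent reinforcement learning:* Gradient and trust-region methods for product policies reach Nash equilibria in cooperative and potential games [2]–[4]. With entropy regularization they reach quantal response equilibria [5]. Neither need be globally optimal. The global guarantee of [6] lets each agent condition on the actions of its predecessors, so the joint policy is not a product. The agent-independent guarantee of [7] assumes gradient domination. We assume no structure on how the agents' actions interact.

*2) Policy gradient:* The variance assumption is standard in variance-reduced policy gradient [8], [9] and its distributed versions [1], [10]. It is not needed for stationarity [11]. Importance weights have also been used for global policy search [12], but covering a continuous class takes time exponential in its dimension, which here grows with $n$. Our selection rule uses a lower confidence bound in the spirit of [13], and our outer loop is policy search by dynamic programming [14].

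*3) Approximation schemes:* Dense constraint satisfaction and dense mean-field problems admit approximation schemes [15]–[17]. They take the coefficients of a polynomial of bounded degree as input, whereas our objective has degree up to $n$ and is observed only through noisy samples. The closest work in technique concerns low-dimensional structure in Gaussian space [18], [19]. There, gradients of a smoothed function reveal its few relevant directions, and [19] shows that queries can be much more efficient than random samples. We borrow that idea, as well as the idea of enumerating short combinations of vectors [20]. The underlying smoothing is the classical noise operator [21].

### B. Contribution

We first show that, after one random experiment, a near-optimal product policy at a given state lies with high probability in an explicit list whose length does not depend on $n$. We then show that the variance assumption limits the total influence of the agents along a trajectory, which keeps the horizon out of the exponent. Together these give an approximation scheme whose polynomial degree is independent of $\epsilon$ and $W$ (Theorem 1). The same method solves the entropy-regularized problem over all product policies (Theorem 2). To our knowledge, no global guarantee polynomial in $n$ was known for either problem with unrestricted interactions. Theorem 3 gives four limits on improving these results. The constants in our scheme are very large, so it is a complexity result and not a practical method.

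### C. Notation and Organization

The notation $\tilde O$ hides logarithmic factors, and $\mathrm{KL}$ is the Kullback–Leibler divergence. Throughout, $\epsilon,\delta\in(0,1)$. We count arithmetic operations and calls to an exact solver for convex programs. Ties are broken by a fixed rule.

Section II states the problem and Section III the algorithm. Section IV gives its guarantees, Section V gives the hardness results, and Section VI concludes.

## II. Problem Formulation

### A. Multi-agent MDP

The finite state space is $\mathcal S=\mathcal S_0\cup\dots\cup\mathcal S_{H-1}$. The stages $\mathcal S_h$ are disjoint, that is, time is part of the state. Agent $i$ has an action set $\mathcal A_i$ of size at most $A$. The initial distribution and the transition kernel are unknown. As in [1], all agents observe the state and the joint action, only agent $i$ observes its reward $R_i$, and the communication graph is connected.

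The rewards are nonnegative and are scaled so that the team return of a trajectory $\tau$ satisfies
$$R(\tau)=\frac1n\sum_{i=1}^n\sum_{h=0}^{H-1}\gamma^hR_i(s^h,a^h)\le 1 .$$
Unreachable states are ignored.

A *profile* is a tuple $q=(q_1,\dots,q_n)$ of distributions on $\mathcal A_1,\dots,\mathcal A_n$, and we write $q(a)=\prod_iq_i(a_i)$. A policy $\pi$ assigns a profile $\pi_s$ to each state. Its trajectory distribution is $P_\pi$, and $J(\pi)=\mathbb E_\pi[R(\tau)]$. The agents learn by running episodes from the initial distribution. While learning, they may use any product policy.

### B. Multi-agent Policy Search

We consider two problems, each with a reference policy $\pi^0$.

* **Constrained problem.** Maximize $J$ over a known class $\Pi=\{\pi:\pi_s\in\mathcal C_s\text{ for all }s\}$. Here $\pi^0$ is any member of $\Pi$, and we set $\psi=0$.
* **Regularized problem.** Let $\pi^0$ be uniform, let $\lambda>0$, and set $\psi(q)=\lambda\sum_i\mathrm{KL}(q_i\|\text{uniform})$. Maximize $J_\lambda(\pi)=J(\pi)-\mathbb E_\pi\sum_h\psi(\pi_{s^h})$ over all product policies. Up to an additive constant, this is the entropy-regularized return.

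Fix a state $s$ and write $p=\pi^0_s$. For arrays indexed by $i$ and $j\in\mathcal A_i$, define
$$\langle u,v\rangle=\sum_{i}\sum_{j\in\mathcal A_i}\frac{u_i(j)v_i(j)}{p_i(j)},\qquad \|u\|^2=\langle u,u\rangle .$$
Let $\chi_i(q)=\sum_j(q_i(j)-p_i(j))^2/p_i(j)$, so that $\|q-p\|^2=\sum_i\chi_i(q)$. Under $a\sim p$, the importance weight $q(a)/p(a)$ has variance
$$\chi(q)=\prod_i(1+\chi_i(q))-1,\qquad\text{so}\qquad \|q-p\|^2\le\chi(q)\le e^{\|q-p\|^2}-1. \tag{1}$$

Suppose the policy at later stages is fixed. A *sample under a profile $z$* is a pair $(a,Y)$. Here $a\sim z$ is played at $s$, and $Y$ is the part of $R(\tau)$ collected from $s$ onward, minus the penalties $\psi$ of the later stages. Put
$$Q(a)=\mathbb E[Y\mid a],\qquad f(q)=\mathbb E_{a\sim q}Q(a),\qquad F=f-\psi .$$
The policy gradient in the above inner product and its unbiased estimator are
$$\nabla f(z)_i(j)=p_i(j)\big(\mathbb E_{a\sim z}[Q(a)\mid a_i=j]-f(z)\big),$$
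$$g(a,Y\mid z)_i(j)=Y\,p_i(j)\left(\frac{\mathbf 1\{a_i=j\}}{z_i(j)}-1\right). \tag{2}$$

## III. Policy Search with Exploring Gradients

Gradient ascent would find a maximizer $q^*$ of $f$ if, at each point $q$, it could use the average gradient along the segment from $q$ to $q^*$. That average is unknown. We will see that it is an expectation of gradients at random exploring profiles, each multiplied by a scalar. The exploring profiles do not depend on $q$ or $q^*$, so only the scalars have to be guessed.

The inputs are an accuracy $\nu\in(0,1/2]$, a visitation threshold $\mu$, and the confidence level $\delta$. Set
$$\ell=\ln(1+2/\nu),\quad \rho=\sqrt{\frac{\ell}{\ell+1}},\quad K=\lceil \ell(136/\nu)^2\rceil,\quad \alpha=\frac1{3\sqrt{\ell K}}, \tag{3}$$
$$B=3nA,\qquad M=3nAKH,\qquad r=\lceil\log_2(3|\mathcal S|/\delta)\rceil .$$

To form an exploring profile, each agent draws a preferred action $b_i\sim p_i$ and plays
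$$z^b_i(j)=\rho\,\mathbf 1\{j=b_i\}+(1-\rho)p_i(j). \tag{4}$$

The scale of the search is guessed from the grid $\mathcal K=\{2^m/H:\ m=0,1,\dots\}\cap(0,2/\nu]$. For $\kappa\in\mathcal K$, the search set is
$$\mathcal D(\kappa)=\begin{cases}\mathcal C_s&\text{in the constrained problem,}\\ \{\text{profiles }q:\|q-p\|^2\le\ln(1+\kappa)\}&\text{in the regularized problem.}\end{cases}$$

Given gradient estimates $\hat g_0,\dots,\hat g_K$ and $c\in\mathbb Z^K$, let $\Phi(q)=\langle\hat g_0,q\rangle-\psi(q)$ and define
$$
\begin{aligned}
q^0&=\arg\max_{q\in\mathcal D(\kappa)}\Phi(q),\\
y^k&=q^{k-1}+3\alpha\sqrt\kappa\,c_k\hat g_k,\\
q^k&=\arg\max_{q\in\mathcal D(\kappa)}\Big\{\Phi(q)-\frac{\|q-y^k\|^2}{2\alpha}\Big\},\qquad k=1,\dots,K.
\end{aligned}\tag{5}
$$
At most $2^K\binom{5K}{K}\le2^{6K}$ integer vectors satisfy $\|c\|_1\le4K$. The list built below therefore has at most $L=1+r|\mathcal K|K2^{6K}$ members. Let $G=\lceil8\ln(3|\mathcal S|L/\delta)\rceil$.

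**Algorithm 1: Search at one state**

1. Initialize the list $\mathcal L=\{p\}$.
2. Repeat the following $r$ times, with fresh randomness.
   * Let $\hat g_0$ be the average of (2) over $M$ samples under $p$.
   * For $k=1,\dots,K$, draw $b^k\sim p$, and let $\hat g_k$ be the average of (2) over $B$ samples under $z^{b^k}$.
   * For every $\kappa\in\mathcal K$ and every $c\in\mathbb Z^K$ with $\|c\|_1\le4K$, run (5) and add $q^0,\dots,q^{K-1}$ to $\mathcal L$.
3. Take $G$ groups of $3KH$ fresh samples under $p$. For $q\in\mathcal L$, let $\hat m(q)$ be the median of the group averages of $(q(a)/p(a)-1)Y$.
4. Return the $\hat q\in\mathcal L$ that maximizes $\hat m(q)-2\sqrt{\chi(q)/(KH)}-\psi(q)$.

Algorithm 1 uses $N_0=r(M+KB)+3KHG$ samples. The profiles under which they are taken can be scheduled in advance.

**Algorithm 2: Policy search with exploring gradients**

1. For $h=H-1,\dots,0$, do the following.
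   * Run $N=\lceil(2N_0+8\ln(3|\mathcal S|/\delta))/\mu\rceil$ episodes, following $\pi^0$ before stage $h$ and $\hat\pi$ after it. At the visited state $s\in\mathcal S_h$, play the next profile scheduled for $s$, or $\pi^0_s$ if the schedule is exhausted.
   * If $s\in\mathcal S_h$ was visited at least $N_0$ times, let $\hat\pi_s$ be the output of Algorithm 1. Otherwise let $\hat\pi_s=\pi^0_s$.
2. Return $\hat\pi$.

The private rewards enter only through $Y$. Its reward part is computed by one sum and one broadcast along a spanning tree, which takes $2(n-1)$ scalar messages per episode. With a shared seed for the $b^k$, all agents then compute the same $\hat\pi$.

## IV. Theoretical Results

### A. Assumptions

The following assumptions are used only for the constrained problem.

**Assumption 1:** Each $\mathcal C_s$ is a compact convex set of profiles with positive entries.

For example, tabular softmax policies with logits confined to closed intervals satisfy Assumption 1. The next condition is Assumption 3 of [1].

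**Assumption 2:** For all $\pi,\pi'\in\Pi$, $\ \mathrm{Var}_{\tau\sim P_\pi}\big[P_{\pi'}(\tau)/P_\pi(\tau)\big]\le W$.

### B. Preliminaries

We call the samples at a state *regular* if $Q(a)\in[0,1]$ and $\mathbb E[Y^2\mid a]\le3$ for all $a$. In the constrained problem this always holds, because $Y\in[0,1]$.

For a profile $q$, define the signed weight
$$w_q(b)=\prod_{i=1}^n\left(1+\frac1\rho\Big(\frac{q_i(b_i)}{p_i(b_i)}-1\Big)\right).$$
The first lemma expresses the gradient at $q$ through the gradients at exploring profiles.

**Lemma 1:** Let $b\sim p$, let $q$ be a profile, and let $u$ be a difference of two profiles. Then
$$\langle\nabla f(q)-\nabla f(p),u\rangle=\mathbb E_b\big[(w_q(b)-1)\langle\nabla f(z^b),u\rangle\big]. \tag{6}$$
If $\chi(q)\le\kappa\le2/\nu$, then $\mathbb E_b[(w_q(b)-1)^2]\le6\kappa$.

The second lemma bounds the gradient estimates independently of $n$.

**Lemma 2:** For regular samples,
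$$\mathbb E\big[\|\hat g_k\|^2\mid b^k\big]\le5\ell\quad(k\ge1),\qquad \mathbb E\|\hat g_0-\nabla f(p)\|^2\le\frac1{KH}.$$

Both lemmas are proved in Appendix A.

### C. Convergence Results

**Theorem 1:** Let Assumptions 1 and 2 hold, and run Algorithm 2 with
$$\Gamma=9W\ln\frac{4(2+W)}\epsilon,\qquad \nu=\frac{\epsilon}{2(\Gamma+1)},\qquad \mu=\frac{\epsilon^2}{16(1+W)|\mathcal S|}.$$
Then $\hat\pi\in\Pi$, and with probability at least $1-\delta$,
$$J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\epsilon .$$
Here $K=\tilde O((1+W)^2/\epsilon^2)$ depends only on $W$ and $\epsilon$. The number of trajectories is
$$O\left(\frac{(1+W)K}{\epsilon^2}\,(nA+K)\,|\mathcal S|H^2\ln\frac{2H|\mathcal S|}\delta\right). \tag{7}$$
The number of arithmetic operations and of convex programs, each in at most $nA$ variables, is at most
$$2^{O(K)}\,\mathrm{poly}\big(n,A,|\mathcal S|,H,\ln(1/\delta)\big), \tag{8}$$
where the degree of the polynomial is an absolute constant.

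**Remark 1:** Theorem 1 also solves joint trust-region problems globally. Take any positive product policy $\pi^0$ and any $\beta>0$. Let $\mathcal C_s$ consist of the profiles with $q_i\ge p_i/2$ for all $i$ and $\|q-p\|^2\le\beta/H$. For two such profiles, the local $\chi^2$ divergences sum to at most $8\beta/H$. Hence Assumption 2 holds with $1+W=e^{8\beta}$ in every environment.

Assumption 2 is restrictive when $n$ is large. Under entropy regularization, the optimal policy limits its own influence, and the assumption can be dropped.

**Theorem 2:** In the regularized problem, run Algorithm 2 with
$$\Gamma=e^{A/\lambda},\qquad \nu=\frac{\epsilon}{2(\Gamma+1)},\qquad \mu=\frac{e^{-2(1+1/\lambda)/\epsilon}}{|\mathcal S|}.$$
With probability at least $1-\delta$, we have $J_\lambda(\hat\pi)\ge J_\lambda(\pi)-\epsilon$ for every product policy $\pi$. The number of trajectories is at most $C\,n|\mathcal S|H^2\ln(2H|\mathcal S|/\delta)$, where $C$ depends only on $A,\lambda,\epsilon$. The computation is bounded by (8) with $K=\tilde O(e^{2A/\lambda}/\epsilon^2)$.

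**Remark 2:** At $\lambda=0$, the example with one rewarded joint action requires $\Omega(A^n)$ trajectories. Thus every fixed positive temperature changes the dependence of the sample complexity on $n$ from exponential to linear.

### D. Convergence Analysis

Call $\kappa\in\mathcal K$ *admissible* if $\chi(q)\le\kappa$ for all $q\in\mathcal D(\kappa)$. The next lemma shows that the error at one state is proportional to this scale.

**Lemma 3:** Suppose the samples are regular. Outside an event of probability $\delta/(3|\mathcal S|)$, Algorithm 1 returns $\hat q$ with $F(\hat q)\ge f(p)$. For any fixed admissible $\kappa$, outside a further event of probability $\delta/(3|\mathcal S|)$,
$$F(\hat q)\ge\max_{q\in\mathcal D(\kappa)}F(q)-\frac{\nu\kappa}2 . \tag{9}$$

The proof is in Appendix B-A. We next bound the sum of the scales along a trajectory.

**Lemma 4:** Let Assumptions 1 and 2 hold. Put $\chi_s=\max_{q\in\mathcal C_s}\chi(q)$, and let $\Gamma$ be as in Theorem 1. For every $\pi^*\in\Pi$ there is a stopping time $\sigma\le H$ for the histories $(s^0,a^0,\dots,s^h)$ such that
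$$P_{\pi^*}(\sigma<H)\le\frac\epsilon4,\qquad \mathbb E_{\pi^*}\sum_{h<\sigma}\chi_{s^h}\le\Gamma .$$

The proof is in Appendix B-B. We can now prove the theorems.

*Proof of Theorem 1.* Let $\pi^*$ be optimal in $\Pi$. Call a state *rare* if $\pi^0$ visits it with probability less than $\mu$. By a Chernoff bound, a state that is not rare receives fewer than $N_0$ visits with probability at most $\delta/(3|\mathcal S|)$.

Condition on the later stages of $\hat\pi$ and on the stage-$h$ states of the $N$ episodes. The samples then have the law required by Algorithm 1. Write $F_s$ for the local objective at $s$, and let
$$\Delta(s)=F_s(\pi^*_s)-F_s(\hat\pi_s).$$
If $\chi_s\le1/\nu$, the grid contains an admissible $\kappa$ between $\max\{\chi_s,1/H\}$ and twice this value, and we apply (9) with that $\kappa$. If $\chi_s>1/\nu$, then $\Delta(s)\le1\le\nu\chi_s$. By a union bound, with probability at least $1-\delta$,
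$$\Delta(s)\le\nu\Big(\chi_s+\frac1H\Big)\quad\text{at every state that is not rare.} \tag{10}$$

Let $V^\pi(s)$ be the expected remaining return from $s$, net of penalties, with value zero after the last stage. The difference $D=V^{\pi^*}-V^{\hat\pi}$ satisfies $D\le1$ and
$$D(s)=\Delta(s)+\mathbb E_{\pi^*}[D(s^{h+1})\mid s^h=s].$$
Let $\sigma'$ be the minimum of $\sigma$ from Lemma 4 and the first time a rare state is visited. Unrolling the recursion up to $\sigma'$ and using (10) gives
$$\mathbb E[D(s^0)]\le P_{\pi^*}(\sigma'<H)+\nu\Big(1+\mathbb E_{\pi^*}\sum_{h<\sigma'}\chi_{s^h}\Big). \tag{11}$$

Let $E$ be the event that a rare state is visited, so that $P_{\pi^0}(E)\le|\mathcal S|\mu$. By Cauchy–Schwarz and Assumption 2,
$$P_{\pi^*}(E)\le\sqrt{(1+W)|\mathcal S|\mu}=\epsilon/4 .$$
By Lemma 4, the right side of (11) is at most $\epsilon/4+\epsilon/4+\nu(1+\Gamma)=\epsilon$. The left side equals $J(\pi^*)-J(\hat\pi)$.

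The algorithm runs $HN$ episodes, and $G=O(K+\ln(2H|\mathcal S|/\delta))$. This gives (7). At each state it solves at most $2L$ convex programs and evaluates at most $L$ candidates on $3KHG$ samples. This gives (8). ∎

*Proof of Theorem 2.* We first check regularity by backward induction. Suppose $V^{\hat\pi}\ge0$ at all later stages. Then $Q(a)\in[0,1]$, and the expected remaining penalty from any later state is at most $1$.

Let $\psi_t$ be the penalty at stage $t$, and let $\Lambda_t=\sum_{t'\ge t}\psi_{t'}$. We have $\Lambda_{h+1}^2\le2\sum_{t>h}\psi_t\Lambda_t$, and $\psi_t$ is determined by $s^t$. Conditioning on $s^t$ gives $\mathbb E[\Lambda_{h+1}^2\mid a]\le2$. Since rewards and penalties are nonnegative, $\mathbb E[Y^2\mid a]\le3$.

The first part of Lemma 3 now gives $V^{\hat\pi}(s)=F_s(\hat\pi_s)\ge f(p)\ge0$. The same inequality holds if $s$ has too few visits, because then $\hat\pi_s=p$. So the induction continues as long as no failure event has occurred.

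Let $\pi^*$ be optimal from every state, as obtained by backward induction. Comparison with $\pi^0$ gives $0\le V^{\pi^*}\le1$. Therefore
$$\psi(\pi^*_s)\le1\ \text{ for all }s,\qquad \mathbb E_{\pi^*}\sum_h\psi(\pi^*_{s^h})\le1. \tag{12}$$
A vector $v$ with zero sum satisfies $\|v\|_2^2\le\|v\|_1^2/2$. Together with Pinsker's inequality, this gives $\|q-p\|^2\le(A/\lambda)\psi(q)$.

Now define $\chi_s=\exp(\|\pi_s^*-p\|^2)-1$. By (12) and convexity of the exponential,
$$\chi_s\le\Gamma\,\psi(\pi^*_s)\le1/\nu,\qquad \mathbb E_{\pi^*}\sum_h\chi_{s^h}\le\Gamma .$$
By (1), every $\kappa\in\mathcal K$ is admissible, and $\pi^*_s\in\mathcal D(\kappa)$ whenever $\kappa\ge\chi_s$. Hence (10) holds with probability at least $1-\delta$, as before. So does (11), where $\sigma'$ is now the first time a rare state is visited, or $H$ if there is none.

By the chain rule and (12), $\mathrm{KL}(P_{\pi^*}\|P_{\pi^0})\le1/\lambda$. The data processing inequality then gives
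$$P_{\pi^*}(E)\le\frac{1/\lambda+\ln2}{\ln(1/(|\mathcal S|\mu))}\le\frac\epsilon2 .$$
Thus the right side of (11) is at most $\epsilon$. The costs are counted as in Theorem 1. ∎

## V. Hardness Results

Let $\Pi_n$ be the following class. There is one decision state, at which agent $i$ plays $a_i\in\{\pm1\}$ with a mean $x_i$ satisfying $|x_i|\le1/(2\sqrt n)$. The return is a Bernoulli variable with mean $Q(a)$, realized by a second stage with a fixed policy. Each local $\chi^2$ divergence is at most $4/(3n)$, so Assumptions 1 and 2 hold with $W=3$. With $x_i=\sin\theta_i/(2\sqrt n)$, the gradient and Hessian of the log-policy are bounded by absolute constants, as required in [1].

A *statistical query* [22] inside $\Pi_n$ names a policy in $\Pi_n$ and a function of the trajectory and its return with values in $[-1,1]$. The answer is the expectation of that function, up to an adversarial error $\zeta$. After scaling, the value, each gradient coordinate and each Hessian entry are such expectations.

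**Theorem 3:**

1. *Queries inside the class.* Let $k$ divide $n$, and let $\epsilon=(8\sqrt k)^{-k}/4$. For any algorithm making $T$ statistical queries inside $\Pi_n$, there is an instance on which it outputs an $\epsilon$-optimal member of $\Pi_n$ with probability at most
$$2\Big(\frac kn\Big)^k\Big(\frac T{\zeta^2}+\frac1{4\epsilon^2}\Big).$$
2. *Trajectories.* Finding a $1/32$-optimal member of $\Pi_n$ with probability $1/2$ requires $\Omega(n)$ trajectories, even with arbitrary exploration.
3. *Running time.* Suppose an algorithm finds an $\epsilon$-optimal member of $\Pi_n$ in time $2^{o(1/\epsilon^2)}\mathrm{poly}(n)$. Then, for each fixed $\xi>0$, Max-Cut on $n$-vertex graphs of maximum degree three can be approximated within $\xi n+O(1)$ in randomized time $2^{o(n)}$.
4. *Shared parameters.* If each agent has one parameter shared by all states, then finding a $1/20$-optimal policy is NP-hard, even when $H=1$ and Assumption 2 holds with $W=12$.

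The proof is in Appendix C.

**Remark 3:** In part 1, the exponent $k$ of $n$ is of order $\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. It is unbounded as $\epsilon\to0$, unlike the degree in (8). This explains why Algorithm 1 samples from the profiles (4), which lie far outside the class. For $k\ge2$, the uniform policy in these instances is exactly stationary and at least $2\epsilon$ suboptimal.

**Remark 4:** The randomized Gap Exponential Time Hypothesis [23], [24] concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that $2^{\Omega(n)}$ time is needed to distinguish satisfiable formulas from those in which every assignment violates some constant fraction of the clauses. The gap-preserving reductions to Max-Cut of degree three [25], [26] have linear size. Under this hypothesis, part 3 shows that the exponent $\tilde O(1/\epsilon^2)$ in Theorem 1 is optimal up to logarithmic factors.

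## VI. Conclusion

For tabular product policies, the usual variance bound on the importance weight is enough for global optimization in time polynomial in the number of agents, at any fixed accuracy and variance bound. Entropy regularization has the same effect without that bound. The method evaluates policy gradients at random exploring policies and searches over their short integer combinations. The optimal dependence on $W$ and on the temperature remains open, as does the optimal dependence of the sample complexity on $\epsilon$.

## Appendix A: Auxiliary Results

*Proof of Lemma 1.* Let $w_{q,i}(b_i)$ be the $i$th factor of $w_q$. Then $\mathbb E[w_{q,i}]=1$, and by (4),
$$\mathbb E[w_{q,i}\,z^b_i]=(1-\rho)p_i+\rho\Big(p_i+\frac{q_i-p_i}\rho\Big)=q_i .$$
The $b_i$ are independent. Hence $\mathbb E[w_q(b)\phi(z^b)]=\phi(q)$ for every function $\phi$ that is affine in each $z_i$ separately.

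Each $u_i$ sums to zero, so
$$\phi(z)=\langle\nabla f(z),u\rangle=\sum_i\sum_ju_i(j)\,\mathbb E_{a_{-i}\sim z_{-i}}Q(j,a_{-i})$$
is such a function. It is also the derivative of $f$ at $z$ in direction $u$. Apply the identity to $q$ and to $p$, and subtract. Since $w_p=1$, this gives (6).

For the second claim, use independence, Bernoulli's inequality and $\rho^{-2}=1+1/\ell$:
$$\mathbb E[w_q^2]=\prod_i\Big(1+\frac{\chi_i(q)}{\rho^2}\Big)\le(1+\chi(q))^{1+1/\ell}.$$
We have $\ell\ge1$ and $\ell\ge\ln(1+\kappa)$. The mean value theorem therefore gives
$$\mathbb E[(w_q-1)^2]\le(1+1/\ell)(1+\kappa)^{1/\ell}\kappa\le2e\kappa\le6\kappa .\qquad∎$$

*Proof of Lemma 2.* Let $z=z^b$. Since $1-\rho\ge(1-\rho^2)/2\ge1/(4\ell)$, we have $p_i\le4\ell z_i$.

Under the product distribution $z$, the functions $\mathbb E_z[Q\mid a_i]-f(z)$ are projections of $Q-f(z)$ onto mutually orthogonal subspaces. By Bessel's inequality,
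$$\|\nabla f(z)\|^2\le4\ell\sum_i\mathrm{Var}_z\big(\mathbb E_z[Q\mid a_i]\big)\le4\ell\,\mathrm{Var}_z(Q)\le\ell .$$
For one sample, (2) and regularity give
$$\mathbb E\|g(a,Y\mid z)\|^2\le3\sum_{i,j}\frac{p_i(j)}{z_i(j)} .$$
For $z=z^b$ this is at most $12\ell nA$, so $\mathbb E[\|\hat g_k\|^2\mid b^k]\le\ell+12\ell nA/B=5\ell$. For $z=p$ it is at most $3nA$, so the variance of $\hat g_0$ is at most $3nA/M=1/(KH)$. ∎

## Appendix B: Proofs of Section IV-D

### A. Proof of Lemma 3

Fix an admissible $\kappa$, and let $q^*$ maximize $F$ on $\mathcal D(\kappa)$. Write $e_k=q^*-q^k$. By (1), $\|e_k\|\le2\sqrt\kappa$.

*Step 1: an ideal coefficient vector.* Consider one repetition of line 2. We construct a random vector $c$ that depends on $q^*$. It is used only in the analysis. Given $q^{k-1}$, put
$$\bar w_k(b)=\int_0^1\big(w_{q^{k-1}+te_{k-1}}(b)-1\big)\,dt .$$
The segment lies in $\mathcal D(\kappa)$, so Lemma 1 and Jensen's inequality give $\mathbb E_b[\bar w_k^2]\le6\kappa$.

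Let $c_k$ be an unbiased random rounding of $\bar w_k(b^k)/(3\sqrt\kappa)$ to an adjacent integer, and define $q^k$ by (5). Rounding preserves the expected absolute value and adds variance at most $1/4$. Hence
$$\mathbb E|c_k|\le1,\qquad \mathbb E[c_k^2]\le\tfrac69+\tfrac14\le1 .$$
Given the past and $b^k$, the variable $c_k$ is independent of $\hat g_k$. Lemma 2 therefore gives $\mathbb E[c_k^2\|\hat g_k\|^2]\le5\ell$. Integrating (6) along the segment gives
$$\mathbb E\big[3\sqrt\kappa\,c_k\langle\hat g_k,e_{k-1}\rangle\mid\text{past}\big]=f(q^*)-f(q^{k-1})-\langle\nabla f(p),e_{k-1}\rangle . \tag{13}$$

*Step 2: progress of the ideal sequence.* The function $\Phi$ is concave. The optimality of $q^k$ in (5) thus gives the standard proximal inequality
$$\Phi(q^*)-\Phi(q^k)\le\frac{\|q^*-y^k\|^2-\|e_k\|^2}{2\alpha}.$$
Expanding $\|q^*-y^k\|^2$, we obtain
$$\Phi(q^*)-\Phi(q^k)+3\sqrt\kappa\,c_k\langle\hat g_k,e_{k-1}\rangle\le\frac{\|e_{k-1}\|^2-\|e_k\|^2}{2\alpha}+\frac{9\alpha\kappa}2c_k^2\|\hat g_k\|^2 .$$

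Sum over $k=1,\dots,K$. Since $\Phi(q^0)\ge\Phi(q^K)$, the summed inequality remains true with $\Phi(q^{k-1})$ in place of $\Phi(q^k)$. Taking expectations and using (13) gives
$$\frac1K\sum_{k=1}^K\mathbb E\big[F(q^*)-F(q^{k-1})\big]\le\frac{2\kappa}{\alpha K}+\frac{45\alpha\ell\kappa}2+2\sqrt\kappa\;\mathbb E\|\hat g_0-\nabla f(p)\| .$$
By Lemma 2 and $\kappa\ge1/H$, the last term is at most $2\kappa/\sqrt K$. By (3), the right side is at most $16\kappa\sqrt{\ell/K}$.

Every gap $F(q^*)-F(q^{k-1})$ is nonnegative. By Markov's inequality, with probability at least $3/4$ some $q\in\{q^0,\dots,q^{K-1}\}$ satisfies
$$F(q)\ge F(q^*)-64\kappa\sqrt{\ell/K}. \tag{14}$$
Also, $\|c\|_1\le4K$ with probability at least $3/4$, and in that case the algorithm enumerates this $c$. Each repetition thus adds a point of $\mathcal D(\kappa)$ satisfying (14) to $\mathcal L$ with probability at least $1/2$. All $r$ repetitions fail with probability at most $\delta/(3|\mathcal S|)$.

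*Step 3: selection.* Condition on $\mathcal L$. For $q\in\mathcal L$, the statistic $(q(a)/p(a)-1)Y$ has mean $f(q)-f(p)$ and second moment at most $3\chi(q)$. By Chebyshev's inequality, each group average is within $2\sqrt{\chi(q)/(KH)}$ of this mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-G/8}$.

Outside an event of probability $Le^{-G/8}\le\delta/(3|\mathcal S|)$, line 4 therefore gives
$$F(\hat q)\ge F(q)-4\sqrt{\chi(q)/(KH)}\qquad\text{for all }q\in\mathcal L .$$
Taking $q=p$ gives $F(\hat q)\ge f(p)$. Taking $q$ from (14), and using $\chi(q)\le\kappa$ and $1/H\le\kappa$, gives
$$F(q^*)-F(\hat q)\le68\kappa\sqrt{\ell/K}\le\nu\kappa/2 .\qquad∎$$

### B. Proof of Lemma 4

All probabilities and expectations are under $\pi^*$. Let $\pi^+\in\Pi$ attain $\chi_s$ at every state, and put
$$X_h=\frac{\pi^+_{s^h}(a^h)^2}{\pi^0_{s^h}(a^h)\,\pi^*_{s^h}(a^h)} .$$
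Given the history up to $s^h$, the mean of $X_h$ is $1+\chi_{s^h}$.

For $U\subseteq\mathcal S$, consider the two policies that equal $\pi^*$ outside $U$ and equal $\pi^+$ and $\pi^0$, respectively, on $U$. Both belong to $\Pi$. For this pair, Assumption 2 reads
$$\mathbb E\prod_{h:\,s^h\in U}X_h\le1+W .$$

Let $\eta=\epsilon/(4(2+W))$ and $t=1/(3\ln(1/\eta))\in(0,1)$. Place each state in $U$ independently with probability $t$, and average the last inequality over $U$. The states along a trajectory are distinct, so we obtain $\mathbb E Z_H\le1+W$, where
$$Z_h=\prod_{j<h}(1-t+tX_j).$$
Since $Z_0=1$ and $\mathbb EZ_{h+1}-\mathbb EZ_h=t\,\mathbb E[Z_h\chi_{s^h}]$, it follows that
$$\sum_{h=0}^{H-1}\mathbb E[Z_h\chi_{s^h}]\le W/t . \tag{15}$$

It remains to bound $Z_h$ from below. Define
$$\Lambda_h=\prod_{j<h}\frac{\pi^*_{s^j}(a^j)}{\pi^+_{s^j}(a^j)},\qquad \Lambda'_h=\prod_{j<h}\frac{\pi^0_{s^j}(a^j)}{\pi^*_{s^j}(a^j)} .$$
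The first process is a nonnegative submartingale, and $\mathbb E\Lambda_H\le1+W$ by Assumption 2. The second is a nonnegative martingale with mean $1$. Let $\sigma$ be the first $h$ at which either exceeds $1/\eta$, or $H$ if there is none. Doob's inequality gives $P(\sigma<H)\le\eta(2+W)=\epsilon/4$.

For $h<\sigma$, the weighted inequality of arithmetic and geometric means gives
$$Z_h\ge\Big(\prod_{j<h}X_j\Big)^t=(\Lambda_h^2\Lambda_h')^{-t}\ge\eta^{3t}=1/e .$$
Combining this with (15) yields $\mathbb E\sum_{h<\sigma}\chi_{s^h}\le3eW\ln(1/\eta)\le\Gamma$. ∎

## Appendix C: Proof of Theorem 3

*Part 1.* Split the agents into $k$ blocks of size $m=n/k$, and put $u=m^{-1/2}$. For $v$ uniform in $\{\pm1\}^n$, let $Q=(1+\phi_v)/2$, where
$$\phi_v(a)=\prod_{\text{blocks }I}\sin\Big(u\sum_{i\in I}v_ia_i\Big).$$
Under means $x$, the factor of block $I$ has expectation
$$\operatorname{Im}\prod_{i\in I}(\cos u+\mathrm i\,v_ix_i\sin u). \tag{16}$$
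At $x=v/(2\sqrt n)$, the product in (16) has modulus at least $\cos^mu\ge1/2$. Its argument is $m\arctan(\tan u/(2\sqrt n))$, which lies in $[1/(2\sqrt k),1/\sqrt k]$. So (16) is at least $1/(8\sqrt k)$, and $\max J\ge1/2+2\epsilon$. An $\epsilon$-optimal policy must therefore satisfy $\mathbb E_x\phi_v\ge2\epsilon$.

We now use the standard Fourier argument for statistical queries. Let $\mathbb E_0$ denote expectation over uniform $a$. Each Fourier coefficient of a block factor has absolute value at most $u$. The coefficient of $\phi_v$ at a set $S$ is thus $\prod_{i\in S}v_i$ times a fixed number of absolute value at most $m^{-k/2}$. By Parseval's identity, every function $\varphi$ satisfies
$$\mathbb E_v\big[(\mathbb E_0[\varphi\,\phi_v])^2\big]\le m^{-k}\,\mathbb E_0[\varphi^2]. \tag{17}$$

The exact answer to a query is a term independent of $v$ plus $\mathbb E_0[\varphi\,\phi_v]$. Here $|\varphi|$ is at most the density of the queried policy with respect to the uniform one, so $\mathbb E_0[\varphi^2]\le(1+\frac1{4n})^n<2$. Let the oracle return the term independent of $v$ whenever this is within $\zeta$.

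Fix the randomness of the algorithm, and consider the run in which all answers are of this kind. Its queries and its output do not depend on $v$. By (17) and Markov's inequality, each of these answers is invalid with probability at most $2m^{-k}/\zeta^2$. Likewise, the output satisfies $\mathbb E_x\phi_v\ge2\epsilon$ with probability at most $2m^{-k}/(4\epsilon^2)$. A union bound proves part 1.

*Part 2.* Take $k=1$ above, so that $\epsilon=1/32$. By (16),
$$|\mathbb E_x\phi_v|\le\Big|\sum_iv_i\arctan(x_i\tan u)\Big|,$$
and each term has absolute value at most $1/n$. By Hoeffding's inequality, a fixed $x$ is $\epsilon$-optimal for at most a fraction $2e^{-n/512}$ of the vectors $v$. Once the agents' randomness is fixed, $T$ binary returns allow at most $2^T$ outputs. Success with probability $1/2$ therefore requires $T=\Omega(n)$.

*Part 3.* Split the edges of the graph greedily into five matchings $E_1,\dots,E_5$. Put $u=n^{-1/2}$ and
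$$Q(a)=\frac12-\frac1{10}\sum_{t=1}^5(\cos u)^{n-|E_t|}\sin\Big(u\sum_{\{i,j\}\in E_t}a_ia_j\Big)\in[0,1].$$
This environment can be simulated efficiently. Within a matching, the products $a_ia_j$ are independent. The $t$th summand therefore has expectation
$$\cos^nu\,\operatorname{Im}\prod_{\{i,j\}\in E_t}(1+\mathrm i\,x_ix_j\tan u)=\cos^nu\,\tan u\sum_{\{i,j\}\in E_t}x_ix_j+O(n^{-3/2}).$$
The error bound holds because $\sum_{\{i,j\}\in E_t}|x_ix_j|\tan u=O(u)$ and only terms of odd order are imaginary.

Let $y=2\sqrt n\,x\in[-1,1]^n$, and let $\mathrm{cut}(y)=\sum_{\{i,j\}}(1-y_iy_j)/2$, with the sum over all edges. Then
$$J=\text{const}+\frac{\cos^nu\,\tan u}{20n}\,\mathrm{cut}(y)+O(n^{-3/2}).$$
The coefficient of $\mathrm{cut}(y)$ is at least $n^{-3/2}/40$. With $\epsilon=\xi/(40\sqrt n)$, an $\epsilon$-optimal policy thus gives $\mathrm{cut}(y)$ within $\xi n+O(1)$ of its maximum. Since $\mathrm{cut}$ is multilinear, $y$ can be rounded to signs one coordinate at a time without loss. Finally, $1/\epsilon^2=O(n)$ for fixed $\xi$.

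*Part 4.* Håstad [27] proved the following for systems of equations $y_iy_jy_l=\pm1$ in three distinct sign variables. For every $\xi>0$, it is NP-hard to distinguish systems in which a fraction $1-\xi$ of the equations can be satisfied from those in which at most a fraction $1/2+\xi$ can.

Let the state be a uniformly random equation. Agent $i$ plays a sign with mean $y_i/2$, where $y_i=\sin\theta_i$, if its variable occurs in that equation. Otherwise it plays a uniform sign. The return is $1$ if the actions satisfy the equation and $0$ if they do not. Only three agents affect the importance weight, so its variance is at most $(7/3)^3-1<12$.

We have $J=\frac12+\frac18(\mathrm{sat}(y)-\frac12)$, where $\mathrm{sat}$ is the multilinear extension of the satisfied fraction. A $1/20$-optimal policy therefore determines $\max\mathrm{sat}$ within $2/5$. This distinguishes the two cases when $\xi<1/20$. ∎
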